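\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\def\R{\mathbb R}
\def\E{\mathbb E}
\def\Pn{\mathbb P_n}
\def\cX{\mathcal X}
\def\e{\varepsilon}
\def\bma{{\bm\alpha}}
\def\bmx{{\bm x}}
\def\bmX{{\bm X}}
\def\bmm{{\bm m}}
\def\hpsi{\hat\psi_{n,\bma}}
\def\res{r_{n,\bma}}
\def\barM{\bar M_{n,\bma}}
\def\cov{\operatorname{cov}}

\title{A sign argument for the simple score estimator\\ in the monotone single index model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The simple score estimator (SSE) in the monotone single index model is a crossing of zero of a score built on the isotonic least squares estimate of the link function. Existing proofs of its asymptotic normality control a bias term through a cube root rate for that estimate. We show that, once the conditional mean of the covariate is replaced by a monotone function dominating its increments, the bias has a sign and can be discarded. This gives a short, self-contained proof of the limit theorem in \cite{G}. The derivative of the link function may vanish, but ``increasing'' has to be understood in the strict sense: we show by an example that a flat piece can make the theorem false, and we give a condition under which flat pieces do no harm.
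\end{abstract}

\noindent{\it AMS subject classifications:} 62G05, 62G20.\\
{\it Keywords:} single index model, isotonic regression, score estimator, crossing of zero.

\section{Introduction}
\label{sec:intro}
In the monotone single index model a response $Y$ depends on a covariate $\bmX\in\R^d$, $d\ge2$, through an unknown increasing function of an unknown linear form:
\begin{align*}
Y=\psi_0(\bma_0^T\bmX)+\e,\qquad \E[\e|\bmX]=0,\qquad \|\bma_0\|=1,
\end{align*}
where $\|\cdot\|$ is the Euclidean norm. The problem is to estimate $\bma_0$ from independent copies $(\bmX_1,Y_1),\dots,(\bmX_n,Y_n)$ of $(\bmX,Y)$.

For a unit vector $\bma$, let $\hpsi$ minimize $\sum_i\{Y_i-\psi(\bma^T\bmX_i)\}^2$ over nondecreasing $\psi$. A further minimization over $\bma$ gives the profile least squares estimator studied in \cite{BDJ}. The {\it simple score estimator} (SSE) is instead a crossing of zero of
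\begin{align}
\label{score}
\bm\Psi_n(\bma)=\left(\bm I-\bma\bma^T\right)\frac1n\sum_{i=1}^n\bmX_i\bigl\{Y_i-\hpsi(\bma^T\bmX_i)\bigr\}.
\end{align}
It was introduced by Balabdaoui, Groeneboom and Hendrickx \cite{BGH}, following work on current status regression in \cite{GH}. They proved asymptotic normality for a version using a parametrization of the sphere. The result for (\ref{score}) itself is Theorem 5.1 of Groeneboom \cite{G}, and a version minimizing the norm of the score is treated in \cite{BG}.

The proofs in \cite{BGH,G,BG} share one plan. The covariate is centered at $\E(\bmX|\bma^T\bmX)$, and the task is to show that the residuals are almost orthogonal to this conditional mean. It is therefore approximated by a step function, constructed from the points where $\hpsi$ meets its limit, as in Chapter 10 of \cite{GJ}. This leaves a bias term, which is bounded by the squared $L_2$ error of $\hpsi$. That error is shown to be $O_p(n^{-2/3}\log^2n)$, uniformly in $\bma$. The rate and the other remainder terms require the entropy calculations in the supplement of \cite{BGH}, on which \cite{G} and \cite{BG} rely.

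Our aim is to prove Theorem 5.1 of \cite{G} without estimating the bias at all. Isotonic residuals have a nonpositive inner product with every increasing function. So the conditional mean can be replaced by an increasing function with larger increments, and for that function only a one-sided bound is needed. After its block averages are subtracted, the bias is minus a sum of covariances of increasing functions, and we drop it. This is Lemma \ref{lem:sign}. Two centered empirical process terms remain, and they are handled by textbook facts on Vapnik--Chervonenkis (VC) classes.

From \cite{BGH,G} we keep the centering, the identification argument and the orthogonality of the residuals to functions of the fit, which is also the basic tool of isotonic calibration \cite{LLC}. None of the results of these papers is used.

One point in the statement needs care. The conditions call the link function ``monotone increasing''. If this allows flat pieces, the theorem is false, as we show in Section \ref{sec:flat}. We prove it for every strictly increasing $\psi_0$ satisfying the conditions. This is less than the earlier proofs need, since they use a derivative bounded away from zero (see Remark \ref{rem:strict}). A similar distinction is known for functionals of the Grenander estimator, see \cite{J,MS}.

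\section{The conditions and the conditional mean of the covariate}
\label{sec:conditions}
Let $\cX$ be the interior of the support of $\bmX$. For a unit vector $\bma$ let $I_\bma=(a_\bma,b_\bma)=\{\bma^T\bmx:\bmx\in\cX\}$, and put
\begin{align*}
\psi_\bma(u)=\E\{\psi_0(\bma_0^T\bmX)|\bma^T\bmX=u\},\qquad \bmm_\bma(u)=\E\{\bmX|\bma^T\bmX=u\},\qquad u\in I_\bma.
\end{align*}
As in \cite{G}, the estimator is sought in a neighborhood $B=\{\bma:\|\bma\|=1,\ \|\bma-\bma_0\|\le\delta_0\}$ of $\bma_0$. The following conditions, numbered as in \cite{BGH,G}, are in force throughout.
\begin{description}
\item[A1.] The support of $\bmX$ is convex, has nonempty interior and lies in the ball of radius $R$ around $\bm0$.
\item[A2.] $\psi_0$ is bounded on the union of the intervals $I_\bma$.
\item[A3.] $\psi_\bma$ is nondecreasing on $I_\bma$ for $\bma\in B$.
\item[A4.] $\psi_0$ is continuously differentiable on $(a_{\bma_0}-\delta_0R,\,b_{\bma_0}+\delta_0R)$.
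\item[A5.] $\bmX$ has a density $g$ which, on $\cX$, is differentiable, has bounded partial derivatives and lies between two positive constants.
\item[A6.] $Y$ has finite moments of all orders.
\item[A7.] $\E\cov\bigl((\bma_0-\bma)^T\bmX,\psi_0(\bma_0^T\bmX)\bigm|\bma^T\bmX\bigr)>0$ for $\bma\in B\setminus\{\bma_0\}$.
\item[A9.] The matrix $\bm A=\E\bigl[\psi_0'(\bma_0^T\bmX)\operatorname{Cov}(\bmX|\bma_0^T\bmX)\bigr]$ has rank $d-1$.
\end{description}
A5 and A6 are slightly weaker than in \cite{BGH}, where the partial derivatives are also positive and the conditional moments of $Y$ satisfy a Bernstein condition.

We write $P$ for the distribution of $(\bmX,Y)$, $\Pn$ for the empirical measure, $Pf$ and $\Pn f$ for integrals, and $\|\cdot\|_q$ for the norm of $L_q(P)$. A function $h$ on $I_\bma$ is identified with the function $\bmx\mapsto h(\bma^T\bmx)$ on $\cX$; in particular $\e=y-\psi_{\bma_0}$. The sample is held fixed when a random function is integrated. Statements about suprema are in outer probability.

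We first construct an increasing function whose increments dominate those of $\bmm_\bma$. If $\bmm_\bma$ were known to be uniformly Lipschitz, a linear function would do. For a general convex support we need a logarithm.

\begin{lemma}
\label{lem:geometry}
There is a constant $\kappa>0$ such that, for all $\bma\in B$, the function
$M_\bma(u)=\kappa\log\{(u-a_\bma)/(b_\bma-u)\}$ satisfies
\begin{align}
\label{domination}
\|\bmm_\bma(v)-\bmm_\bma(u)\|\le M_\bma(v)-M_\bma(u),\qquad a_\bma<u<v<b_\bma.
\end{align}
The maps $\bma\mapsto\bmm_\bma$ and $\bma\mapsto M_\bma$ are continuous from $B$ into $L_q(P)$ for each $q<\infty$.
\end{lemma}

\begin{proof}
Let $\cX_u=\{\bmx\in\cX:\bma^T\bmx=u\}$, and put
\begin{align*}
\lambda=\frac{b_\bma-v}{b_\bma-u},\qquad \mu=\frac{u-a_\bma}{v-a_\bma},\qquad \ell=-\log(\lambda\mu).
\end{align*}
The right-hand side of (\ref{domination}) is $\kappa\ell$. By convexity, the homothety with ratio $\lambda$, centered at a point of $\overline\cX$ where $\bma^T\bmx=b_\bma$, maps $\cX_u$ into $\cX_v$. It moves points by at most $2R(1-\lambda)\le2R\ell$. Likewise a homothety with ratio $\mu$ maps $\cX_v$ into $\cX_u$. So the image of $\cX_u$ fills a fraction at least $(\lambda\mu)^{d-1}\ge1-(d-1)\ell$ of the volume of $\cX_v$. The Lebesgue averages of a Lipschitz function $w$ over $\cX_u$ and $\cX_v$ therefore differ by at most
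\begin{align*}
\bigl\{2R\operatorname{Lip}(w)+2(d-1)\sup|w|\bigr\}\,\ell.
\end{align*}
The $j$th component of $\bmm_\bma$ is the ratio of these averages for $w=x_jg$ and $w=g$, so (\ref{domination}) follows from A5.

Now fix $\bmx\in\cX$, let $\bma_k\to\bma$, and take rotations $\bm Q_k\to\bm I$ with $\bm Q_k\bma=\bma_k$. The integral of $w$ over the section through $\bmx$ perpendicular to $\bma_k$ is $\int_{\bma^\perp}(w1_\cX)(\bmx+\bm Q_k\bm z)\,d\bm z$. The integrand converges outside the null set where $\bmx+\bm z\in\partial\cX$, so $\bmm_{\bma_k}(\bma_k^T\bmx)\to\bmm_\bma(\bma^T\bmx)$. The same holds for $M_\bma$, since $a_\bma$ and $b_\bma$ are continuous. Finally $\|\bmm_\bma\|\le R$, and each moment of $M_\bma$ is bounded in $\bma$ because the densities of $\bma^T\bmX$ are uniformly bounded. Hence the convergence also holds in $L_q(P)$.
\end{proof}

\section{The least squares estimate for fixed $\bma$}
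\label{sec:LSE}
We take $\hpsi$ right-continuous, constant between successive points $\bma^T\bmX_i$, and extended by its first and last values. Each of its values is then attained at an observation, and its level sets are finitely many intervals of positive probability, which we call {\it blocks}. The residual $\res=y-\hpsi$ satisfies
\begin{align}
\label{characterization}
\Pn h\,\res\le0\quad\text{for nondecreasing $h$ on $I_\bma$},\qquad\quad \Pn k(\hpsi)\,\res=0\quad\text{for all }k:\R\to\R.
\end{align}
Indeed, $\hpsi+th$ for $t>0$ and $\hpsi+tk(\hpsi)$ for small $|t|$ are competitors in the least squares problem.

Let $\barM$ be the step function which on each block equals the $P$-average of $M_\bma$ over that block. It is nondecreasing, and $\|\barM\|_q\le\|M_\bma\|_q$ by Jensen's inequality. The following inequality holds for every sample and is the heart of the proof.

\begin{lemma}
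\label{lem:sign}
For all $\bma\in B$,
\begin{align}
\label{sign}
\|\Pn\bmm_\bma\res\|\le(\Pn-P)(\barM-M_\bma)\res.
\end{align}
\end{lemma}

\begin{proof}
For each unit vector $\bm v$ the function $M_\bma+\bm v^T\bmm_\bma$ is nondecreasing, by (\ref{domination}). So the two parts of (\ref{characterization}) give
\begin{align*}
\|\Pn\bmm_\bma\res\|\le-\Pn M_\bma\res=\Pn(\barM-M_\bma)\res.
\end{align*}
Under $P$ we may replace $y$ by $\psi_\bma$, and $\barM-M_\bma$ is orthogonal to $\hpsi$. Summing over the blocks $J$, we get
\begin{align*}
P(\barM-M_\bma)\res=P(\barM-M_\bma)\psi_\bma=-\sum_JP(J)\cov(M_\bma,\psi_\bma|J)\le0,
\end{align*}
because two nondecreasing functions of one random variable have nonnegative covariance (Chebyshev's inequality).
\end{proof}

To use (\ref{sign}) we need one Donsker class. We quote two facts from \cite{VW}.
\begin{enumerate}
\item[(a)] A pointwise measurable VC-subgraph class with a square integrable envelope is Donsker (Theorems 2.5.2 and 2.6.7).
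\item[(b)] If $\mathcal G$ is Donsker and $K<\infty$, then the limits, pointwise and in $L_2(P)$, of sequences of finite sums $\sum\lambda_if_i$ with $f_i\in\mathcal G$ and $\sum|\lambda_i|\le K$ form a Donsker class (Theorems 2.10.2 and 2.10.3).
\end{enumerate}
Let $p=9d$. For $C\ge1$ let $\mathcal H_C$ consist of the functions $h(\bma^T\bmx)$ with $\bma\in B$, $h:I_\bma\to\R$ nondecreasing and $\|h\|_p\le C$. The next proof writes such functions as mixtures of indicators, the usual device for VC-major classes (Section 2.6 of \cite{VW}).

\begin{lemma}
\label{lem:donsker}
The class
$\mathcal F_C=\bigl\{(\bm v^T\bmx+h_1-h_2)(y-h_3):\|\bm v\|\le1,\ h_1,h_2,h_3\in\mathcal H_C\bigr\}$
is Donsker.
\end{lemma}

\begin{proof}
Let $\rho(\bmx)$ be the distance from $\bmx$ to $\partial\cX$. If $h\in\mathcal H_C$, then $|h|\ge|h(\bma^T\bmx)|$ on half of the ball with center $\bmx$ and radius $\rho(\bmx)$. By A5, $|h|^p\rho^d$ is therefore bounded, so $1+|h|\le F:=C'\rho^{-1/9}$, with $C'$ not depending on $h$. Shrinking $\cX$ towards an interior point shows that $P(\rho<t)=O(t)$. Hence $\rho^{-\gamma}$ is integrable for $\gamma<1$, and $(1+|y|)F^4\in L_2(P)$ by H\"older's inequality.

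Let $\mathcal G$ consist of the functions
\begin{align*}
\xi\cdot\min\bigl(c\,1_{H\cap H'},F^4\bigr),\qquad \xi\in\{1,\,y,\,x_j,\,x_jy:1\le j\le d\},\quad c\ge0,
\end{align*}
where $H,H'$ are open or closed half-spaces. This class is VC-subgraph (Lemmas 2.6.17 and 2.6.18 of \cite{VW}) and pointwise measurable (use rational parameters), so it is Donsker by (a). For $h\in\mathcal H_C$ write
\begin{align*}
h=\int_0^\infty(1+s)^2\bigl(1_{\{h>s\}}-1_{\{h<-s\}}\bigr)\,\frac{ds}{(1+s)^2}.
\end{align*}
The mixing measure $ds/(1+s)^2$ has mass one. The two sets are half-spaces intersected with $\cX$, and $1+s\le F$ on them. Multiplying two such representations and taking Riemann sums, we see that $\xi hh'$ is a limit as in (b), with $K=4$, for all $h,h'\in\mathcal H_C$. Each member of $\mathcal F_C$ is a combination of $2d+4$ such products, with coefficients in $[-1,1]$, so (b) applies.
\end{proof}

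By tightness and asymptotic equicontinuity, the lemma gives
\begin{align}
\label{tight}
\sup_{f\in\mathcal F_C}|(\Pn-P)f|&=O_p(n^{-1/2}),\\
\label{equicont}
\sup_{f,f'\in\mathcal F_C,\ \|f-f'\|_2\le\eta_n}|(\Pn-P)(f-f')|&=o_p(n^{-1/2})\qquad\text{if }\eta_n\to0.
\end{align}
The suprema increase with $C$ and $\eta_n$, so both relations remain true for random $C=O_p(1)$ and $\eta_n=o_p(1)$. The next lemma contains all we need on the limit behavior of $\hpsi$.

\begin{lemma}
\label{lem:LSE}
Uniformly for $\bma\in B$, we have $\|\hpsi\|_p=O_p(1)$ and $\|\hpsi-\psi_\bma\|_2=o_p(1)$.
\end{lemma}

\begin{proof}
By (\ref{characterization}) the values of $\hpsi$ are block averages of the $Y_i$, so $\Pn|\hpsi|^{4p}\le\Pn|y|^{4p}=O_p(1)$. Let $D_n$ be the supremum of $\sqrt n|\Pn H-PH|$ over half-spaces, which is $O_p(1)$ by (a). For $s>0$, each of the sets $H=\{\pm\hpsi>s\}$ is empty or has $\Pn H\ge1/n$. In both cases
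\begin{align*}
PH\le(1+D_n)(\Pn H)^{1/2}\le(1+D_n)\bigl(\Pn|y|^{4p}\bigr)^{1/2}s^{-2p}.
\end{align*}
Integration over $s$ gives the first claim. Next, $\Pn(\psi_\bma-\hpsi)\res\le0$ by (\ref{characterization}), so
\begin{align*}
\|\psi_\bma-\hpsi\|_2^2=P(\psi_\bma-\hpsi)\res\le(P-\Pn)(\psi_\bma-\hpsi)\res.
\end{align*}
The second claim now follows from (\ref{tight}).
\end{proof}

\section{Consistency and asymptotic normality of the SSE}
\label{sec:SSE}
Following \cite{BGH}, a point $\hat\bma_n\in B$ is a {\it crossing of zero} of $\bm\Psi_n$ if $\inf_N\Psi_{n,j}\le0\le\sup_N\Psi_{n,j}$ for each component $j$ and each neighborhood $N$ of $\hat\bma_n$ in $B$. Letting the neighborhoods shrink, we see that for each continuous $\bm\Phi:B\to\R^d$ and each such $N$,
\begin{align}
\label{crossing}
\max_j|\Phi_j(\hat\bma_n)|\le\sup_N\|\bm\Psi_n-\bm\Phi\|.
\end{align}

The score in the underlying model is
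\begin{align*}
\bm\phi(\bma)=P(\bmx-\bmm_\bma)y=\E\cov\bigl(\bmX,\psi_0(\bma_0^T\bmX)\bigm|\bma^T\bmX\bigr).
\end{align*}
It is perpendicular to $\bma$ and continuous (Lemma \ref{lem:geometry}), and by A7 its only zero in $B$ is $\bma_0$. Since $\bmx-\bmm_\bma$ is orthogonal to all functions of $\bma^T\bmx$, A4 and Lemma \ref{lem:geometry} give, as $\bma\to\bma_0$,
\begin{align}
\label{derivative}
\bm\phi(\bma)=P(\bmx-\bmm_\bma)\bigl\{\psi_0(\bma_0^T\bmx)-\psi_0(\bma^T\bmx)\bigr\}=-\bm A(\bma-\bma_0)+o(\|\bma-\bma_0\|).
\end{align}
The matrix $\bm A$ is symmetric and $\bm A\bma_0=\bm0$. By A9, its Moore--Penrose inverse $\bm A^-$ therefore satisfies $\bm A^-\bm A=\bm I-\bma_0\bma_0^T$. On the sphere $\bma_0^T(\bma-\bma_0)=-\frac12\|\bma-\bma_0\|^2$, so
\begin{align}
\label{inversion}
\bma-\bma_0=-\bm A^-\bm\phi(\bma)+o(\|\bma-\bma_0\|).
\end{align}
By compactness, $\|\bma-\bma_0\|$ is then at most a constant times $\|\bm\phi(\bma)\|$ on all of $B$.

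The same orthogonality gives $P(\bmx-\bmm_\bma)\res=\bm\phi(\bma)$, and hence the identity
\begin{align}
\label{decomposition}
\bm\Psi_n(\bma)-\bm\phi(\bma)=\left(\bm I-\bma\bma^T\right)\bigl\{(\Pn-P)(\bmx-\bmm_\bma)\res+\Pn\bmm_\bma\res\bigr\}.
\end{align}
Write $x_j-m_{\bma,j}=x_j+M_\bma-(M_\bma+m_{\bma,j})$. Lemmas \ref{lem:geometry} and \ref{lem:LSE} then show that the functions $(x_j-m_{\bma,j})\res$ and $(\barM-M_\bma)\res$, $\bma\in B$, all belong to $\mathcal F_C$ for some $C=O_p(1)$. By (\ref{sign}) and (\ref{tight}), both terms in braces in (\ref{decomposition}) are $O_p(n^{-1/2})$, uniformly on $B$. So (\ref{crossing}) gives $\bm\phi(\hat\bma_n)=O_p(n^{-1/2})$, and we obtain consistency and the rate at once:
\begin{align}
\label{rate}
\hat\bma_n-\bma_0=O_p(n^{-1/2}).
\end{align}

\begin{theorem}
\label{th:main}
Suppose that A1--A7 and A9 hold, with $\psi_0$ strictly increasing on $I_{\bma_0}$. Let $\hat\bma_n\in B$ be, with probability tending to one, a crossing of zero of (\ref{score}), and put
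\begin{align*}
\bm\Sigma=\E\Bigl[\e^2\bigl\{\bmX-\E(\bmX|\bma_0^T\bmX)\bigr\}\bigl\{\bmX-\E(\bmX|\bma_0^T\bmX)\bigr\}^T\Bigr].
\end{align*}
Then
\begin{align*}
\sqrt n(\hat\bma_n-\bma_0)\to_dN_d\bigl(\bm0,\bm A^-\bm\Sigma\bm A^-\bigr).
\end{align*}
\end{theorem}

\begin{remark}
\label{rem:strict}
This is Theorem 5.1 of \cite{G}, with the sense of ``increasing'' made explicit. Inequality (5.7) of \cite{G} rests on bounding the increments of $\bmm_\bma$ by a constant times those of $\psi_\bma$. Since $\bma^T\bmm_\bma(u)=u$, that step requires the slope of $\psi_\bma$ to stay away from zero. Theorem \ref{th:main} also covers links such as $\psi_0(u)=u^3$ with $0\in I_{\bma_0}$.
\end{remark}

It remains to look at the two terms in (\ref{decomposition}) near $\bma_0$. The first becomes an average of independent vectors. The second is negligible because $\barM-M_\bma$ tends to zero, and the speed of this convergence is irrelevant.

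\begin{proof}[Proof of Theorem \ref{th:main}]
Let $B_n=\{\bma\in B:\|\bma-\bma_0\|<n^{-1/4}\}$. By (\ref{rate}), this is a neighborhood of $\hat\bma_n$ with probability tending to one. All remainder terms below are uniform on $B_n$.

Since conditional expectation is a projection, $\|\psi_\bma-\psi_{\bma_0}\|_2\le\|\psi_0(\bma^T\bmx)-\psi_0(\bma_0^T\bmx)\|_2=o(1)$. So $\|\hpsi-\psi_{\bma_0}\|_2=o_p(1)$ by Lemma \ref{lem:LSE}. Together with Lemma \ref{lem:geometry}, this shows that the $L_2$ distance between $(\bmx-\bmm_\bma)\res$ and $(\bmx-\bmm_{\bma_0})\e$ is $o_p(1)$. Put
\begin{align*}
\bm Z_n=\Pn(\bmx-\bmm_{\bma_0})\e.
\end{align*}
This vector has mean zero, is perpendicular to $\bma_0$, and satisfies $\sqrt n\bm Z_n\to_dN_d(\bm0,\bm\Sigma)$. By (\ref{equicont}) and (\ref{decomposition}),
\begin{align}
\label{expansion}
\bm\Psi_n(\bma)=\bm\phi(\bma)+\bm Z_n+\left(\bm I-\bma\bma^T\right)\Pn\bmm_\bma\res+o_p(n^{-1/2}).
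\end{align}

We now use strict monotonicity, for the only time. It makes $M_{\bma_0}$ a measurable function of $\psi_{\bma_0}$. So for each $\eta>0$ there is a Lipschitz function $k$ with $\|M_{\bma_0}-k(\psi_{\bma_0})\|_2<\eta$. Since $\barM$ is the best $L_2$ approximation of $M_\bma$ by a function of $\hpsi$,
\begin{align}
\label{approximation}
\|M_\bma-\barM\|_2\le\|M_\bma-k(\hpsi)\|_2\le\eta+o_p(1).
\end{align}
Thus $\|M_\bma-\barM\|_2=o_p(1)$. The $L_p$ norms of $M_\bma-\barM$ and $\res$ are $O_p(1)$ and $p>4$, so H\"older's inequality gives $\|(\barM-M_\bma)\res\|_2=o_p(1)$. By (\ref{sign}) and (\ref{equicont}), $\Pn\bmm_\bma\res=o_p(n^{-1/2})$.

Now (\ref{expansion}) and (\ref{crossing}), with $\bm\Phi=\bm\phi+\bm Z_n$, give $\bm\phi(\hat\bma_n)=-\bm Z_n+o_p(n^{-1/2})$. By (\ref{inversion}) and (\ref{rate}),
\[
\hat\bma_n-\bma_0=\bm A^-\bm Z_n+o_p(n^{-1/2}).\qedhere
\]
\end{proof}

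\begin{remark}
\label{rem:existence}
A crossing of zero exists with probability tending to one, whether or not $\psi_0$ has flat pieces. Since $\sup_B\|\bm\Psi_n-\bm\phi\|=o_p(1)$, A7 shows that with such probability $\bma_0^T\bm\Psi_n$ exceeds a positive constant near the rim of a fixed small cap around $\bma_0$. Average $\bm\Psi_n$ over neighborhoods of radius $\eta$ and project on the tangent space. For small $\eta$ this gives a continuous tangent field pointing inwards on the rim, which has a zero in the cap by Brouwer's theorem. Any limit point of these zeros, as $\eta\downarrow0$, is a crossing of zero.
\end{remark}

\section{Link functions with flat pieces}
\label{sec:flat}
The proof of Theorem \ref{th:main} is complete, and this section only concerns the role of strict monotonicity. Recall that (\ref{rate}) and (\ref{expansion}) were obtained without it.

Consider the model with $d=2$, $\bma_0=(1,0)^T$,
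\begin{align}
\label{example}
\cX=\bigl\{s(2,1)^T+t(1,2)^T:0<s,t<1\bigr\},\qquad g(\bmx)\propto e^{x_1+x_2},\qquad\psi_0(u)=(u-2)_+^2,
\end{align}
where $\e$ is standard normal and independent of $\bmX$, and $\delta_0=1/10$.

\begin{theorem}
\label{th:example}
Model (\ref{example}) satisfies A1--A7 and A9, including the stronger forms of A5 and A6 in \cite{BGH}. For any sequence of crossings of zero $\hat\bma_n\in B$, the conclusion of Theorem \ref{th:main} fails.
\end{theorem}

\begin{proof}
Fix $\bma\in B$. As $u$ increases, the endpoints of the chord $\{\bma^T\bmx=u\}$ move along the sides of $\cX$, and each of their coordinates increases with speed at least $1/\sqrt5>1/3$. Given $\bma^T\bmX=u$, the variable $X_j-u/3$ therefore lives on a (possibly degenerate) interval whose endpoints increase with $u$. Its density is proportional to $e^{\theta t}$, with $\theta$ not depending on $u$, so it increases stochastically with $u$. This proves A3, and shows that $m_{\bma,2}(u)-u/3$ is nondecreasing. In A7 the conditional covariances are nonnegative, and they are positive on the chords near $(3,3)^T$. Further, $\bm A=\operatorname{diag}(0,a)$ with $a>0$, and the other conditions are clear.

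Choose a function $k\not\equiv0$ with Lipschitz constant at most $1/3$ and support in $[\frac12,\frac32]$, such that $k\ge0$ to the left of $1$, $k\le0$ to the right of $1$, and $\E k(X_1)=0$. Write $k_\bma=k(\bma^T\bmx)$. Both $m_{\bma,2}$ and $m_{\bma,2}+k$ are nondecreasing, so (\ref{characterization}) gives
\begin{align*}
\Pn m_{\bma,2}\res\le-(\Pn k_\bma\res)_+.
\end{align*}
The following relations are uniform on $B_n$. For large $n$, $\psi_\bma$ vanishes on $[\frac12,\frac32]$, so $\hpsi(1)=o_p(1)$ by Lemma \ref{lem:LSE} and monotonicity. Since $k(u)\{\hpsi(u)-\hpsi(1)\}\le0$,
\begin{align*}
Pk_\bma\res=-Pk_\bma\hpsi\ge-\hpsi(1)\,Pk_\bma=o_p(1)\,\|\bma-\bma_0\|.
\end{align*}
Also, by (\ref{equicont}), $(\Pn-P)k_\bma\res=W_n+o_p(n^{-1/2})$, where $W_n=\Pn k(x_1)\e$. Inserting this in (\ref{expansion}), and using $\alpha_2\bma^T\Pn\bmm_\bma\res=o_p(n^{-1/2})$ and (\ref{derivative}), we find
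\begin{align*}
\Psi_{n,2}(\bma)\le-a\alpha_2+Z_{n,2}-(W_n)_++o_p(1)\bigl\{n^{-1/2}+\|\bma-\bma_0\|\bigr\}.
\end{align*}
The crossing property and (\ref{rate}) now imply $a\hat\alpha_{n,2}\le Z_{n,2}-(W_n)_++o_p(n^{-1/2})$. The vector $\sqrt n(Z_{n,2},W_n)$ converges in distribution to a pair $(Z,W)$ of independent, centered, nondegenerate normal variables. Hence
\begin{align*}
\limsup_{n\to\infty}\Pr(\hat\alpha_{n,2}\ge0)\le\Pr(Z\ge W_+)<\tfrac12.
\end{align*}
The conclusion of Theorem \ref{th:main} would give the limit $\frac12$, since $\Sigma_{22}>0$.
\end{proof}

In this example $\E(X_2|X_1)$ varies on the flat piece. Such variation is the only possible obstruction.

\begin{theorem}
\label{th:flat}
In Theorem \ref{th:main}, strict monotonicity can be replaced by the condition that $(\bm I-\bma_0\bma_0^T)\bmm_{\bma_0}$ is constant on each subinterval of $I_{\bma_0}$ on which $\psi_0$ is constant.
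\end{theorem}

\begin{proof}
Let $w$ be a component of $\pm(\bm I-\bma\bma^T)\bmm_\bma$. By (\ref{expansion}) it suffices to show that $\Pn w\,\res\le o_p(n^{-1/2})$, uniformly on $B_n$. On each block, let $w^*$ be the right-continuous version of the $L_2(P)$ projection of $w$ on the functions that are nondecreasing on that block. Isotonic projection preserves order (as its min-max formula shows), so $|w^*|\le R$.

For small $t>0$ the function $\hpsi+tw^*$ is nondecreasing, so $\Pn w^*\res\le0$. Since $\psi_\bma-\hpsi$ is nondecreasing on each block, $P(w-w^*)\res=P(w-w^*)(\psi_\bma-\hpsi)\le0$. Therefore
\begin{align*}
\Pn w\,\res\le(\Pn-P)(w-w^*)\res.
\end{align*}
For every $k$ we have $\|w-w^*\|_2\le\|w-k(\hpsi)\|_2$, and for $\bma=\bma_0$ the function $w$ is a function of $\psi_{\bma_0}$. So $\|w-w^*\|_2=o_p(1)$, as in (\ref{approximation}).

We can now finish by (\ref{equicont}) if $w^*+\barM$ is nondecreasing, because then
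\begin{align*}
w-w^*=(w+M_\bma+\barM)-(w^*+\barM+M_\bma)
\end{align*}
is a difference of members of a fixed class $\mathcal H_C$. Only the jump points $\tau$ of $\hpsi$ need checking. Put $c=w(\tau)+M_\bma(\tau)$. By (\ref{domination}), $w\le c-M_\bma$ on the block to the left of $\tau$, and $w\ge c-M_\bma$ on the block to the right. The projection of the decreasing function $c-M_\bma$ is its block average $c-\barM$. So $w^*+\barM\le c$ on the first block and $w^*+\barM\ge c$ on the second, as required.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}
The limit theory of the SSE follows from the identity (\ref{decomposition}) and the inequality (\ref{sign}). Together they bound the difference between the sample score and the model score by two centered empirical processes. Tightness of these processes gives $\sqrt n$ consistency, and their equicontinuity gives asymptotic normality.

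The cube root rate of $\hpsi$, the bracketing bounds behind it and the differentiation of $\psi_\bma$ with respect to $\bma$ are no longer needed. Nor do we have to treat a crossing of zero as an exact root. The efficient score estimator and the spline estimator, which are also discussed in \cite{G}, involve an estimate of $\psi_0'$ and have not been considered here.

\end{document}
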